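\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\bm{W}}
\newcommand{\Cb}{\bm{C}}
\newcommand{\Db}{\bm{\Delta}}
\newcommand{\cb}{\bm{c}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\ob}{\bm{o}}
\newcommand{\eb}{\bm{e}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Dc}{\mathcal{D}}

\title{Gradient Descent with Early Stopping Provably Needs\\ Overparameterization to be Robust to Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Soltanolkotabi and Oymak showed that, on data with $K$ clusters, early-stopped gradient descent corrects a constant fraction of corrupted labels if the network has width polynomial in $K$. One might expect much less width to suffice when the true labels are simple. We show that it does not. For sigmoidal one-hidden layer networks and any $a>0$, we construct a clustered dataset in $\R^d$, $d\ge K^a$, whose true labels are a linear function with constant margin, and prove that: (i) without corruption, a network of constant width learns every label in a constant number of iterations; (ii) at every width between this constant and a constant multiple of $K/d$, an arbitrarily small constant fraction of corrupted labels makes \emph{every} iterate misclassify $\Omega(K/\log\log K)$ uncorrupted clusters, and makes every near-minimizer of the loss misclassify $\Omega(K)$ of them; (iii) at width $K^{1+a}$, every such corruption is corrected. The lower bound holds for unlimited training time, however far the weights move. Thus label noise alone can raise the required width from $O(1)$ to $K^{1\pm a}$.
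\end{abstract}

\section{Introduction}

This paper asks whether neural networks tolerate label noise despite their size or because of it. Li, Soltanolkotabi and Oymak \cite{LSO} study inputs that form $K$ tight clusters, with a small fraction of the labels in each cluster corrupted. They prove that gradient descent with early stopping recovers the true label of every cluster. Their main theorem asks for between $K^2$ and $K^4$ hidden units, up to conditioning, and they read this requirement as the capacity needed to fit the cluster centers to their true labels.

For arbitrary true labels some requirement of this kind is unavoidable, since there are $K$ labels to store. That reason disappears when the true labels are simple. Suppose they are a linear function of the input with a constant margin, and that a network of constant width learns them from clean data. Does the same network, or a moderately larger one, learn them from corrupted data?

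We show that the answer is no until the network has about one parameter per cluster. Below that size, corrupting one label in some clusters forces errors on other clusters, whose labels were never touched. No stopping time avoids these errors, and neither does any ridge penalty around the initialization. Any other optimizer that nearly minimizes the loss also makes them. They disappear when the network is wide enough to fit the average label of each cluster separately.

\subsection{Prior Art}

\noindent\textbf{Robustness to label corruption:} Besides \cite{LSO}, guarantees under label noise are known for regularization toward the initialization in the kernel regime \cite{HLY}. Early stopping has recently been analyzed sharply for linear and kernel models \cite{BLR,BZ}. Frei, Cao and Gu \cite{FCG} bound the error of leaky ReLU networks of any width in terms of the noise level. Our result concerns the stronger guarantee of \cite{LSO}, in which the error is zero.

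The closest negative results are for linear predictors. Long and Servedio \cite{LS} showed that label noise defeats convex potential boosters, even with early stopping. Diakonikolas, Gouleakis and Tzamos \cite{DGT} proved a related result for Massart noise, of which the corruption model below is a finite-sample form. Mansour, Nock and Williamson \cite{MNW} traced the failure in \cite{LS} to the linear model class and showed that richer models overcome that example. We quantify how rich a shallow network must be, and find that on one fixed clean dataset the failure persists up to the memorization threshold. The small groups of far-out points in our construction follow \cite{LS}. Matching moments of a bounded noise pattern is an idea from statistical query lower bounds \cite{DK,DKRS}.

\smallskip
\noindent\textbf{Overparameterized neural networks:} Polylogarithmic width suffices for noiseless data with a margin \cite{JT}. In \cite{TTM} the sufficient width changes from polylogarithmic to polynomial when the data are noisy. We know of no earlier lower bound showing that label noise forces such a change. Laws of robustness \cite{BS,vB} say that many parameters are needed to \emph{fit} noisy labels stably, whereas here they are needed to \emph{ignore} the noise. Our main tool is Daniely's depth separation estimate \cite{Dan}.

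Our upper bound serves to locate the threshold. It follows the Jacobian approach of \cite{OS1,OS2}; see also \cite{Song}. It compares a polynomial with its derivatives at a Gaussian point, a device familiar from work on polynomial threshold functions \cite{Kane}. We also use the near-convexity of the loss of a wide network, as in \cite{RK}.

\subsection{Models}

We use the model of \cite{LSO} in its most favorable case, where the clusters have radius zero.

\begin{definition}[Clustered dataset and corruption]
A clustered dataset consists of unit vectors $\cb_1,\dots,\cb_K\in\R^d$, the rows of a matrix $\Cb$, with true labels $\tilde y_\ell\in\{-1,0,1\}$. Cluster $\ell$ contains $M$ copies of $(\cb_\ell,\tilde y_\ell)$. A \emph{corruption} changes at most one label in each cluster to another value in $\{-1,0,1\}$. We write $\bar y_\ell$ for the average observed label of cluster $\ell$.
\end{definition}

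In the notation of \cite{LSO}, $\varepsilon_0=0$, $\delta=1$ and $\rho=1/M$. We take $M\ge8$, so their condition $\rho\le\delta/8$ holds and $|\bar y_\ell-\tilde y_\ell|\le1/4$.

\smallskip
\noindent\textbf{Network model:} As in \cite{LSO}, $f(\W,\x)=\vb^T\phi(\W\x)$, where $\W\in\R^{k\times d}$ is trained. The width $k$ is even, and $\vb$ is fixed with half of its entries $1/\sqrt k$ and half $-1/\sqrt k$. We call $\phi$ \emph{sigmoidal} if it is smooth, nondecreasing and nonconstant, and $\phi$ and each of its derivatives are bounded. Examples are $\tanh$, erf and the logistic function. Let $\Gamma\ge1$ bound $|\phi|,|\phi'|,|\phi''|,|\phi'''|$.

Up to an additive constant, the average least-squares loss over the $MK$ samples is
\[
\Lc(\W)=\frac1{2K}\sum_{\ell=1}^K\big(f(\W,\cb_\ell)-\bar y_\ell\big)^2 .
\]
The matrix $\W_0$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $\W_{\tau+1}=\W_\tau-\eta\nabla\Lc(\W_\tau)$ with $0<\eta\le 2/(3\Gamma^2)$. In this normalization the step size of \cite{LSO} is at most $K/(2\Gamma^2\|\Cb\|^2)$. Our dataset has $\|\Cb\|^2\ge3K/4$, so that step size is covered. We treat early stopping together with the ridge estimator suggested in \cite{LSO}.

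\begin{definition}[Time-$t$ solution]
A matrix $\W$ is a time-$t$ solution if $\W=\W_\tau$ and $t=\eta\tau$, or if $t>0$ and $\W$ is a global minimizer of $\Lc(\W)+\|\W-\W_0\|_F^2/(2t)$.
\end{definition}

Cluster $\ell$ is \emph{misclassified} if another label is strictly closer to $f(\W,\cb_\ell)$ than $\tilde y_\ell$ is. Our positive results give $|f(\W,\cb_\ell)-\tilde y_\ell|<1/2$, so ties play no role.

\section{Main results}

The conditioning of the centers is measured as in \cite{LSO}.

\begin{definition}[Cluster covariance]
For $\bm g\sim\mathcal N(0,\bm I_d)$, let $\lambda(\Cb)$ be the least eigenvalue of $(\Cb\Cb^T)\odot\E[\phi'(\Cb\bm g)\phi'(\Cb\bm g)^T]$, where $\odot$ is the entrywise product.
\end{definition}

\begin{theorem}[Main result]\label{main}
Fix a sigmoidal $\phi$, an integer $M\ge8$ and $a\in(0,1/2)$. There are positive constants $c,k_0,T_0,K_0$, depending only on $\phi,M,a$, with the following property. For all $K\ge K_0$ and $K^a\le d\le K$ there is a clustered dataset with at least $K/4$ clusters in each class, with $\lambda(\Cb)\ge K^{-a}$, and with
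\[
\tilde y_\ell=\ub^T\cb_\ell\quad\text{for all }\ell,\qquad\|\ub\|\le1/c,
\]
on which each statement below holds, for each indicated width, with probability at least $0.99$ over $\W_0$.
\begin{enumerate}
\item[(i)] Let $k\ge k_0$ and let the labels be uncorrupted. Then $\W_\tau$ classifies all clusters correctly whenever $T_0\le\eta\tau\le2T_0$.
\item[(ii)] Let $k_0\le k\le cK/d$. There is a corruption, depending on $k$ but not on $\W_0$ or $\eta$, such that for \emph{every} $t\ge0$, every time-$t$ solution misclassifies at least $cK/\log\log K$ clusters that contain no corrupted label. For $t\ge k^a$ it misclassifies at least $cK$ such clusters.
\item[(iii)] Let $k\ge K^{1+a}$. For every corruption, $\W_\tau$ classifies all clusters correctly whenever $\eta\tau\ge K^{1+a}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Necessary overparameterization.} By (ii), a network with $k\ge k_0$ can be robust on this dataset only if its number of parameters $kd$ exceeds $cK$. In particular, for any fixed $b,A>0$ and any function $F$ that is bounded on bounded sets, the width condition of \cite{LSO} cannot be replaced by
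\[
k\ge K^{1-b}\,\big(d/\lambda(\Cb)\big)^A\,F(\|\ub\|),
\]
even for linear true labels and an oracle stopping rule. To see this, take $d=\lceil K^a\rceil$ with $(2A+1)a<b$.

\smallskip
\noindent\textbf{Sharpness.} For $d=\lceil K^a\rceil$, robustness fails up to width of order $K^{1-a}$ and holds from width $K^{1+a}$. On this dataset the bounds of \cite{LSO} ask for width at least of order $K^2$, even in their version for perfectly clustered data.

\smallskip
\noindent\textbf{The cause of failure.} The corrupted data determine the true labels, and by (i) the network can learn those labels. A majority vote in each cluster followed by training would succeed at constant width. The extra width is needed only because the least-squares loss is applied to the corrupted labels.

\subsection{To fit well, a narrow network must misclassify clean clusters}

The failure at late times is a property of the loss itself. The next statement puts no restriction on the norm of $\W$ or on how it was found.

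\begin{theorem}\label{landscape}
Take the dataset, width and corruption of Theorem \ref{main}(ii). Every $\W\in\R^{k\times d}$ with $\Lc(\W)\le\inf\Lc+c$ misclassifies at least $cK$ clusters that contain no corrupted label.
\end{theorem}

\subsection{Key Technical Ideas}

Consider clusters with true label $0$ and a feature $s$ that usually lies in $[-1,1]$ but is near $2M$ on a rare tail. The corruption creates a weak trend $\bar y\approx s/(2M)$ on $[-1,1]$ and leaves the tail alone. A predictor that is linear in $s$ extrapolates the trend and outputs about $1$ on the tail. If $s$ is a coordinate of the input, a few neurons can eventually bend the trend back. We therefore take $s$ to be the \emph{inner product of two blocks of coordinates}. A shallow network learns this feature easily, but it needs enormous width to correlate with high-degree orthogonal polynomials in it. We choose the corruption so that low-degree polynomials give no gain over the trend. Following the trend into the tail is then necessary for a near-optimal loss.

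Gradient descent reaches a near-optimal loss while it is still close to $\W_0$. Its loss never increases, so it stays wrong forever, and we need no other information about its later behavior. To rule out stopping before that time, we add $O(\log\log K)$ small blocks with trends along single coordinates of decreasing scale. Each block is misclassified from the time its trend is learned until the time the trend can be bent. These intervals cover the gap.

\section{Conclusions}

In the model of \cite{LSO}, the width needed for robustness can be governed by the number of clusters even when the clean task has constant complexity. Our construction is a worst case: the corruption is adversarial, and the constants are far from practical values. The lower bound uses the squared loss, a bounded activation and the fixed output layer, and it says nothing about widths below the constant $k_0$. It remains open (i) to prove it for ReLU or softplus networks with unrestricted weights, (ii) to close the gap between $K/d$ and $K^{1+a}$ on this dataset when $d$ is large, and (iii) to decide whether the factor $\log\log K$ is necessary.

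\section{The hard dataset}\label{data}

Throughout, $G\sim\mathcal N(0,1)$ and $\mu=\E\phi'(G)>0$. The function $\phi'$ is bounded and nonconstant, so it has infinitely many nonzero Hermite coefficients. Fix integers
\[
r\ge4/a\ \text{ with }\ \E\phi^{(r)}(G)\ne0,\qquad m\ge100r/a .
\]
The letters $B$ and $C$ denote constants that depend only on $\phi,M,a$, and $C$ may change from line to line. We then choose a constant $\sigma>0$ small enough in terms of these, then $c$ small enough, and finally $K_0$ large enough. In particular, \emph{$B$ and $C$ never depend on $\sigma$}. The symbol $o(1)$ refers to $K\to\infty$.

\begin{lemma}[Corruption profile]\label{profile}
There are $p\in(0,1/2]$ and a function $\kappa$ with $|\kappa|\le1/M$ that vanishes on $[2M,2M+1]$, such that the law $\nu=(1-p)\,\mathrm{Unif}[-1,1]+p\,\mathrm{Unif}[2M,2M+1]$ satisfies
\[
\int\Big(\kappa(s)-\frac s{2M}\Big)P(s)\,d\nu(s)=0\quad\text{for all polynomials $P$ of degree at most }2m .
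\]
Both $p$ and $\kappa$ depend only on $M$ and $m$.
\end{lemma}

\noindent\textbf{Scales.} Put
\[
\sigma_0=\sigma^{5/4},\quad\sigma_1=\sigma,\quad\sigma_{i+1}=\sigma_i^{3/2}\ (i\ge1),\quad D_1=\lceil\sigma^{-4}\rceil,\quad k_0=D_1^m,\quad\omega=K^{-5/m}.
\]
Let $J\ge1$ be least with $\sigma_J^{-9/5}\ge K^{4/m}$, so that $J\le C\log\log K$. Let $\Dc$ consist of those numbers $D_1,D_1^2,D_1^4,D_1^8,\dots$ that are at most $K^{1/m}$. We will often use that
\begin{equation}\label{small}
\sup_{i\ge1}2^i\sigma_i^{1/15}\to0\quad\text{as }\sigma\to0 .
\end{equation}
Split $\R^d$ orthogonally into unit directions $\ob,\eb_0,\dots,\eb_J$, one copy of $\R^D\oplus\R^D$ for each $D\in\Dc$, and a remainder of dimension at least $d/2$. Each center has the form
\[
\cb_\ell=\sqrt{1-\omega^2}\,\x_\ell+\omega\,\bm q_\ell .
\]
The \emph{tags} $\bm q_\ell$ are independent uniform unit vectors in the remainder; they make the centers distinguishable. The unit vectors $\x_\ell$, called \emph{cores}, are as follows. Write $\bm\gamma_i(s)=\sqrt{1-s^2}\,\ob+s\eb_i$.
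\begin{itemize}
\item \textbf{Block $\Ac_0$} has $\lfloor K/3\rfloor$ clusters at each of the cores $\bm\gamma_0(\pm\sigma_0)$, with true labels $\pm1$. All clusters outside $\Ac_0$ have true label $0$.
\item \textbf{Block $\Ac_i$}, for $1\le i\le J$, has $n_i=\lceil\sigma^{1/10}K(2^{-i}+1/J)\rceil$ clusters at each of the \emph{outer} cores $\bm\gamma_i(\pm\sigma_i)$. It has $16M^2n_i$ clusters at each of the \emph{inner} cores $\bm\gamma_i(\pm\sigma_i/(4M))$. Together these $J$ blocks have at most $C\sigma^{1/10}K$ clusters.
\item \textbf{Block $\Qc$} contains the remaining clusters, at least $K/4$ of them. Let $\nu_D$ be the law of $\sqrt D\,\z^T\z'$ for independent uniform $\z,\z'\in S^{D-1}$. Independently for each $\ell\in\Qc$ and $D\in\Dc$, draw $(\z_{\ell D},\z'_{\ell D})$ with density $\frac{d\nu}{d\nu_D}(\sqrt D\,\z^T\z')$ relative to the uniform law. Then $s_{\ell D}=\sqrt D\,\z_{\ell D}^T\z'_{\ell D}$ has law $\nu$. Set
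\[
\x_\ell=\Big(1-2\sum_{D\in\Dc}D^{-2}\Big)^{1/2}\ob+\sum_{D\in\Dc}\frac{(\z_{\ell D},\z'_{\ell D})}D .
\]
\end{itemize}
The true labels equal $\ub^T\cb_\ell$ for $\ub=\eb_0/(\sigma_0\sqrt{1-\omega^2})$. All centers lie within $3\sigma$ of $\ob$, so $\|\Cb\|^2\ge\|\Cb\ob\|^2\ge3K/4$.

\begin{definition}[Level-$D$ corruption]
In each cluster with an inner core $\bm\gamma_i(\pm\sigma_i/(4M))$, change one label to $\pm1$. Independently in each cluster $\ell\in\Qc$, with probability $M|\kappa(s_{\ell D})|$, change one label to the sign of $\kappa(s_{\ell D})$. For $\ell\in\Qc$ put
\[
g_\ell=s_{\ell D}/(2M),\qquad h_\ell=\bar y_\ell-g_\ell,
\]
and call $\ell$ a \emph{tail} cluster if $s_{\ell D}\ge2M$. For $\ell\notin\Qc$ put $g_\ell=0$.
\end{definition}

Note that $|g_\ell|,|h_\ell|\le2$. Tail clusters are uncorrupted and have $g_\ell\ge1$.

\begin{lemma}[Properties of the dataset]\label{sample}
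With probability $1-o(1)$ we have $(\Cb\Cb^T)^{\odot r}\succeq\frac12K^{-a/10}\bm I$ and $\lambda(\Cb)\ge K^{-a}$, and for every $D\in\Dc$ the level-$D$ corruption has at least $pK/8$ tail clusters and satisfies
\begin{equation}\label{corr}
\Big|\frac1K\sum_{\ell\in\Qc}h_\ell g_\ell\Big|\le K^{-1/3},\qquad
\sup_{\w\in\R^d}\Big|\frac1K\sum_{\ell\in\Qc}h_\ell\,\phi(\w^T\cb_\ell)\Big|\le C\Big(\sqrt{d/K}+D^{-m-1/2}\Big).
\end{equation}
\end{lemma}

We fix a realization of the centers and corruptions with these properties. After that, only $\W_0$ is random. For a width $k_0\le k\le cK/d$, the corruption in Theorem \ref{main}(ii) is the level-$D$ corruption for the unique $D\in\Dc$ with
\begin{equation}\label{level}
D^m\le k<D^{2m}.
\end{equation}

\section{Technical Approach and General Theory}

The two results in this section hold for arbitrary unit centers and arbitrary $\bar{\bm y}\in[-1,1]^K$. The first contains everything that the lower bound uses about the training algorithm.

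\begin{lemma}[Properties of time-$t$ solutions]\label{path}
Let $2\Lc(\W_0)\le B^2$ with $B\ge1$, and let $k$ be large enough in terms of $B$ and $\Gamma$. Then for all $\tau$,
\begin{equation}\label{descent}
\Lc(\W_{\tau+1})\le\Lc(\W_\tau)-\tfrac\eta2\|\nabla\Lc(\W_\tau)\|_F^2 .
\end{equation}
If $\W$ is a time-$t$ solution with $0<B\sqrt t\le k^{1/10}$, and $\|\W^*-\W_0\|_F\le k^{1/10}$, then
\begin{gather}
\|\W-\W_0\|_F\le B\sqrt t,\qquad\|\nabla\Lc(\W)\|_F\le2B/\sqrt t,\label{P12}\\
\Lc(\W)\le\Lc(\W^*)+\frac{\|\W^*-\W_0\|_F^2}{2t}+Ck^{-1/5}.\label{P3}
\end{gather}
For ridge solutions, \eqref{P3} holds for every $t>0$.
\end{lemma}

\begin{theorem}[Wide networks fit the cluster averages]\label{wide}
Suppose $(\Cb\Cb^T)^{\odot r}\succeq\frac12K^{-a/10}\bm I$, $K$ is large enough and $k\ge K^{1+a}$. With probability at least $0.99$, for all $\bar{\bm y}\in[-1,1]^K$ and all $\tau$ with $\eta\tau\ge K^{1+a}$, we have $\max_\ell|f(\W_\tau,\cb_\ell)-\bar y_\ell|<1/4$.
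\end{theorem}

\section{Proofs}

Write $f_0=f(\W_0,\cdot)$ and let $\w_j$ be the rows of $\W_0$. Since $\sum_jv_j=0$ and $\|\vb\|=1$, the variables $f_0(\x)$ are centered, and their subgaussian norms satisfy
\begin{equation}\label{subg}
\|f_0(\x)\|_{\psi_2}\le C,\qquad\|f_0(\x)-f_0(\x')\|_{\psi_2}\le C\|\x-\x'\| .
\end{equation}
Apply Markov's inequality to $K^{-1}\sum_\ell f_0(\cb_\ell)^2$. For a large enough $B$, with probability $0.999$,
\begin{equation}\label{init}
2\Lc(\W_0)\le B^2\quad\text{for all }\bar{\bm y}\in[-1,1]^K .
\end{equation}

\subsection{Proofs for General Theory}

\subsubsection{Proof of Lemma \ref{path}}

For unit $\x$ we have $\|\nabla_{\W}f\|_F\le\Gamma$ and $\|\nabla^2_{\W}f\|\le\Gamma/\sqrt k$. Hence $\sqrt{2\Lc}$ is $\Gamma$-Lipschitz, $\|\nabla\Lc\|_F\le\Gamma\sqrt{2\Lc}$, and
\[
-\Gamma\sqrt{2\Lc/k}\;\bm I\preceq\nabla^2\Lc\preceq\big(\Gamma^2+\Gamma\sqrt{2\Lc/k}\big)\bm I .
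\]
Suppose $2\Lc(\W_\tau)\le B^2$. On the segment from $\W_\tau$ to $\W_{\tau+1}$ we then have $\sqrt{2\Lc}\le B+\eta\Gamma^2B\le2B$. For $k\ge16B^2$, the Hessian there is at most $\frac32\Gamma^2\le1/\eta$. This gives \eqref{descent} for all $\tau$ by induction.

Write $\nabla_s=\nabla\Lc(\W_s)$ and $t=\eta\tau$. Summing \eqref{descent} gives $\sum_{s<\tau}\eta\|\nabla_s\|_F^2\le B^2$. By Cauchy--Schwarz, $\|\W_s-\W_0\|_F\le B\sqrt t$ for all $s\le\tau$. Also, some $s<\tau$ has $\|\nabla_s\|_F\le B/\sqrt t$.

On the ball of radius $k^{1/10}$ around $\W_0$ we have $\nabla^2\Lc\succeq-\zeta\bm I$ with $\zeta=Ck^{-2/5}$. Now $\nabla_{s+1}=(\bm I-\eta\bm H_s)\nabla_s$, where $\bm H_s$ is the average Hessian on the segment. Its eigenvalues lie in $[-\zeta,1/\eta]$, so $\|\nabla_{s+1}\|_F\le(1+\eta\zeta)\|\nabla_s\|_F$. Thus $\|\nabla_\tau\|_F\le e^{\zeta t}B/\sqrt t\le2B/\sqrt t$, because $\zeta t\le Ck^{-1/5}$.

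The same Hessian bound and \eqref{descent} give
\begin{align*}
\Lc(\W_{s+1})-\Lc(\W^*)&\le\langle\nabla_s,\W_s-\W^*\rangle-\tfrac\eta2\|\nabla_s\|_F^2+2\zeta k^{1/5}\\
&=\frac{\|\W_s-\W^*\|_F^2-\|\W_{s+1}-\W^*\|_F^2}{2\eta}+2\zeta k^{1/5}.
\end{align*}
Averaging over $s<\tau$ and using monotonicity of the loss proves \eqref{P3}.

For a ridge solution, comparing its objective with that of $\W_0$ gives the distance bound. Stationarity, $\nabla\Lc(\W)=-(\W-\W_0)/t$, gives the gradient bound. Comparing with $\W^*$ gives \eqref{P3}. \qed

\subsubsection{Proof of Theorem \ref{wide}}

Here $c_1,c_2,c_3,\theta$ are positive constants depending only on $\phi,r,a$, and tensors carry the Euclidean norm. Let $\epsilon=K^{-a/(20r)}$. For a unit vector $\bm\xi\in\R^K$ put
\[
F(\w)=\sum_\ell\xi_\ell\,\phi'(\w^T\cb_\ell)\,\cb_\ell .
\]
Let $\mathcal J(\W)$ be the Jacobian of $(f(\W,\cb_\ell))_\ell$. Then $\|\mathcal J(\W)^T\bm\xi\|^2$ is the average of $\|F\|^2$ over the rows of $\W$.

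\smallskip
\noindent\textbf{Step 1: one neuron.} We claim that for $\w\sim\mathcal N(0,\bm I_d)$,
\begin{equation}\label{smallball}
\mathbb P\Big(\inf_{\|\bm\delta\|\le\theta\epsilon}\|F(\w+\bm\delta)\|\ge\theta K^{-a/10}\Big)\ge\theta .
\end{equation}
Write $\w=\sqrt{1-\epsilon^2}\,\w'+\epsilon\w''$ with independent standard Gaussians. For fixed $\w'$, regard $F(\w)$ as a function $U(\w'')$. With $\psi(z)=\E\phi^{(r)}(\sqrt{1-\epsilon^2}z+\epsilon G)$, the hypothesis on $\Cb$ gives
\[
\|\E_{\w''}\nabla^{r-1}U\|^2=\epsilon^{2r-2}\Big\|\sum_\ell\xi_\ell\psi(\w'^T\cb_\ell)\cb_\ell^{\otimes r}\Big\|^2\ge\tfrac12K^{-a/5}\sum_\ell\xi_\ell^2\,\psi(\w'^T\cb_\ell)^2 .
\]
The last sum is bounded by a constant, and its mean is at least $(\E\phi^{(r)}(G))^2>0$. It is therefore at least $c_1$ with probability at least $c_1$. Fix such a $\w'$.

Let $U=\sum_qU_q$ be the Hermite expansion by degree, so that
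\begin{equation}\label{hermite}
\E\|\nabla^jU\|^2=\sum_{q\ge j}\frac{q!}{(q-j)!}\,\E\|U_q\|^2,\qquad\|\E\nabla^jU\|^2=j!\,\E\|U_j\|^2 .
\end{equation}
Then $N=(\E\|U\|^2)^{1/2}\ge c_2K^{-a/10}$. Put $q_0=\lceil40r/a\rceil$. Everywhere, $\|\nabla^{q_0}U\|\le C\epsilon^{q_0}\sqrt K=o(N)$. For $P=\sum_{q<q_0}U_q$, identity \eqref{hermite} gives $\E\|U-P\|^2=o(N^2)$, and also $\E\|\nabla^jU\|^2\le CN^2$ for $j<q_0$.

By hypercontractivity \cite{OD}, a real Gaussian polynomial of degree at most $q_0$ has $L^4$ norm at most $3^{q_0/2}$ times its $L^2$ norm. Applying this to each coordinate, with Minkowski's inequality, gives $\E\|P\|^4\le9^{q_0}(\E\|P\|^2)^2$. The Paley--Zygmund inequality then gives $\|P\|\ge N/2$ with probability at least $2c_3$. By Markov's inequality, with probability at least $c_3$ we have in addition $\|U-P\|\le N/8$ and $\|\nabla^jU\|\le CN$ for all $1\le j<q_0$. At such a point, Taylor's formula of order $q_0$ gives $\|U\|\ge N/4$ on a ball of small constant radius. This proves \eqref{smallball}.

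\smallskip
\noindent\textbf{Step 2: the Jacobian.} Take a $(1/K)$-net of the unit sphere of $\R^K$ of size at most $(3K)^K$. Except with probability $(3K)^Ke^{-\theta k/8}=o(1)$, for each $\bm\xi$ in the net at least $\theta k/2$ rows of $\W_0$ satisfy the event in \eqref{smallball}. Suppose
\begin{equation}\label{ball}
\|\W-\W_0\|_F^2\le\theta^3\epsilon^2k/4 .
\end{equation}
Then at most $\theta k/4$ rows move by more than $\theta\epsilon$. Hence $\|\mathcal J(\W)^T\bm\xi\|^2\ge\theta^3K^{-a/5}/4$ on the net. Since $\|\mathcal J(\W)\|\le\Gamma\sqrt K$, we get $\|\mathcal J(\W)^T\bm\xi\|\ge K^{-a/8}$ for every unit $\bm\xi$.

\smallskip
\noindent\textbf{Step 3: convergence.} On the ball \eqref{ball}, Step 2 gives $\|\nabla\Lc\|_F\ge\alpha\sqrt{2\Lc}$ with $\alpha=K^{-1/2-a/8}$. Assume \eqref{init}. While $\W_\tau$ is in the ball, \eqref{descent} yields
\[
\Lc(\W_{\tau+1})\le(1-\eta\alpha^2)\Lc(\W_\tau),\qquad
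\sqrt{2\Lc(\W_\tau)}-\sqrt{2\Lc(\W_{\tau+1})}\ge\tfrac\alpha2\|\W_{\tau+1}-\W_\tau\|_F .
\]
So the path has length at most $2BK^{1/2+a/8}$. The radius of the ball is at least a constant times $K^{1/2+9a/20}$, so by induction the iterates never leave it. Finally, for $\eta\tau\ge K^{1+a}$,
\[
\max_\ell|f(\W_\tau,\cb_\ell)-\bar y_\ell|^2\le2K\Lc(\W_\tau)\le KB^2e^{-K^{3a/4}}<1/16.
\]
This proves the theorem. \qed

\subsection{Proofs for the Dataset}

\subsubsection{Proof of Lemma \ref{profile}}

By Riesz representation on the polynomials of degree at most $2m$, there is a polynomial $P_0$ such that
\[
\frac12\int_{-1}^1P_0(s)P(s)\,ds=\int_{2M}^{2M+1}\frac s{2M}P(s)\,ds
\]
for all $P$ in that space. Set $\kappa(s)=\frac s{2M}+\frac p{1-p}P_0(s)$ on $[-1,1]$ and $\kappa=0$ elsewhere. The contributions of the two intervals cancel, and $|\kappa|\le1/M$ for small enough $p$. \qed

\subsubsection{Proof of Lemma \ref{sample}}

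\noindent\textbf{Conditioning.} With probability $1-o(1)$, distinct tags have inner products at most $C\sqrt{\log K/d}$ in absolute value. Since $d\ge K^a$ and $r\ge4/a$, Gershgorin's theorem shows that the matrix with entries $(\bm q_\ell^T\bm q_{\ell'})^r$ is $\succeq\frac12\bm I$. The matrix $\Cb\Cb^T$ is a positive semidefinite matrix plus $\omega^2$ times the Gram matrix of the tags. By the Schur product theorem,
\[
(\Cb\Cb^T)^{\odot r}\succeq\tfrac12\omega^{2r}\bm I\succeq\tfrac12K^{-a/10}\bm I .
\]
The matrix defining $\lambda(\Cb)$ has the Hermite expansion $\sum_{q\ge1}\frac{(\E\phi^{(q)}(G))^2}{(q-1)!}(\Cb\Cb^T)^{\odot q}$. Keeping the term $q=r$ gives $\lambda(\Cb)\ge K^{-a}$ for large $K$.

\smallskip
\noindent\textbf{The mean correlation with one neuron.} Fix $D\in\Dc$. Let $N_{D,q}$ be the dimension of the spherical harmonics of degree $q$ on $S^{D-1}$. It is nondecreasing in $q$ and at least $\binom Dq$. For independent uniform $\z,\z'$, let $p_q$ be the orthonormal polynomials for the law of $\z^T\z'$. Daniely \cite[Section 2.2]{Dan} shows that for unit vectors $\bm b,\bm b'$, the quantity
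\[
\E\big[p_q(\z^T\z')\,p_i(\bm b^T\z)\,p_j(\bm b'^T\z')\big]
\]
vanishes unless $i=j=q$, and then has absolute value at most $N_{D,q}^{-1/2}$. Suppose that $H$ is orthogonal in $L^2(\nu_D)$ to all polynomials of degree at most $2m$. Expanding $H$ and $\Psi$ in these polynomials and applying Cauchy--Schwarz gives, for every bounded $\Psi$,
\begin{equation}\label{daniely}
\big|\E\big[H(\sqrt D\,\z^T\z')\,\Psi(\bm b^T\z,\bm b'^T\z')\big]\big|\le\|H\|_{L^2(\nu_D)}\,\|\Psi\|_\infty\,N_{D,2m+1}^{-1/2}.
\end{equation}
Take $H(s)=(\kappa(s)-\frac s{2M})\frac{d\nu}{d\nu_D}(s)$, which has this orthogonality by Lemma \ref{profile}. The density of $\nu_D$ tends to the Gaussian density uniformly on compact sets, so $|H|\le C$ for all $D\ge D_1$.

Condition on the tag of $\ell\in\Qc$ and on its coordinates at levels other than $D$. Then $\phi(\w^T\cb_\ell)$ has the form $\Psi(\bm b^T\z_{\ell D},\bm b'^T\z'_{\ell D})$ with $|\Psi|\le\Gamma$. Also $\E[h_\ell\mid\cb_\ell]=\kappa(s_{\ell D})-s_{\ell D}/(2M)$. So \eqref{daniely} gives
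\[
|\E[h_\ell\,\phi(\w^T\cb_\ell)]|\le CD^{-m-1/2}\quad\text{for every }\w\in\R^d .
\]

\noindent\textbf{Sampling.} The pairs $(\cb_\ell,h_\ell)$, $\ell\in\Qc$, are i.i.d. We have $\phi(z)=\phi(-\infty)+\int\phi'(b)\mathbf 1\{z>b\}\,db$, with $\phi'\ge0$ and $\int\phi'\le2\Gamma$. Thus
\[
Z=\sup_{\w}\Big|\sum_{\ell\in\Qc}\big(h_\ell\phi(\w^T\cb_\ell)-\E[h_\ell\phi(\w^T\cb_\ell)]\big)\Big|
\]
is at most $3\Gamma$ times the same supremum over indicators of halfspaces. A class of VC dimension $V$ has expected Rademacher supremum at most $C\sqrt{VK}$ on any $K$ points \cite[Section 8.3]{Ver}, and halfspaces have $V=d+1$. Symmetrization and contraction, with $|h_\ell|\le2$, give $\E Z\le C\sqrt{dK}$. By the bounded differences inequality, $Z\le C\sqrt{dK}$ except with probability $e^{-d}$. This proves the second bound in \eqref{corr}.

Lemma \ref{profile} gives $\E[h_\ell g_\ell]=0$, and each $\ell\in\Qc$ is a tail cluster with probability $p$. Hoeffding's inequality gives the first bound in \eqref{corr} and the tail count, except with probability $Ce^{-K^{1/3}/C}$. A union bound over the $O(\log\log K)$ levels finishes the proof. \qed

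\subsection{Proofs for Neural Networks}

Under the level-$D$ corruption, put $\Lc^\circ=\frac1{2K}\sum_{\ell\in\Qc}h_\ell^2$. This is the loss of the trend $g$ on the block $\Qc$. We first show that a loss close to $\Lc^\circ$ forces errors.

\begin{lemma}[Small loss forces errors]\label{force}
Let $k\le cK/d$ and let \eqref{level} hold. Every $\W$ with $\Lc(\W)\le\Lc^\circ+p/256$ misclassifies at least $pK/16$ tail clusters.
\end{lemma}

\begin{proof}
Write $f_\ell=f(\W,\cb_\ell)$. Dropping the clusters outside $\Qc$ and expanding the square,
\[
\Lc(\W)-\Lc^\circ\ge\frac1{2K}\sum_{\ell\in\Qc}(f_\ell-g_\ell)^2-\frac1K\sum_{\ell\in\Qc}h_\ell(f_\ell-g_\ell).
\]
We have $\|\vb\|_1=\sqrt k<D^m$. By \eqref{corr}, the last term is at most $C(\sqrt{kd/K}+D^{-1/2})+K^{-1/3}$ in absolute value. This is less than $p/256$, because $kd/K\le c$ and $D^{-1/2}\le\sigma^2$.

Suppose fewer than $pK/16$ tail clusters are misclassified. Then at least $pK/16$ of them have $f_\ell\le1/2$ and $g_\ell\ge1$. The first term is then at least $p/128$, so $\Lc(\W)>\Lc^\circ+p/256$.
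\end{proof}

Next we show that such a loss is attained near the initialization.

\begin{lemma}[Comparison networks]\label{compare}
Each of the following holds with probability at least $0.999$.
\begin{enumerate}
\item[(a)] For $k\ge k_0$ and uncorrupted labels, some $\W^*$ has $\|\W^*-\W_0\|_F\le C/\sigma_0$ and $\Lc(\W^*)\le C\sigma^2$.
\item[(b)] Under \eqref{level} and the level-$D$ corruption, some $\W^*$ has $\|\W^*-\W_0\|_F\le CD^3$ and $\Lc(\W^*)\le\Lc^\circ+C\sigma^{1/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\Db$ and unit $\cb$,
\begin{equation}\label{lin}
\big|f(\W_0+\Db,\cb)-f_0(\cb)-\langle\nabla_{\W}f(\W_0,\cb),\Db\rangle\big|\le\Gamma\|\Db\|_F^2/\sqrt k .
\end{equation}

(a) Let $\bm b=\ub-f_0(\ob)\ob$ and $\Db_1=\vb\bm b^T/\mu$, so that $\E\|\Db_1\|_F^4\le C\sigma_0^{-4}$. Put $\hat\mu_\ell=k^{-1}\sum_j\phi'(\w_j^T\cb_\ell)$, which has mean $\mu$. Then
\[
f_0(\cb_\ell)+\langle\nabla_{\W}f(\W_0,\cb_\ell),\Db_1\rangle-\tilde y_\ell
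=\big[f_0(\cb_\ell)-f_0(\ob)\,\ob^T\cb_\ell\big]+(\hat\mu_\ell/\mu-1)\,\bm b^T\cb_\ell .
\]
The bracket has $L^2$ norm at most $C\sigma$, by \eqref{subg} and $\|\cb_\ell-\ob\|\le3\sigma$. The last term has $L^2$ norm at most $C/\sqrt k$, by Cauchy--Schwarz and $|\bm b^T\cb_\ell|\le1+|f_0(\ob)|$. Since $k\ge\sigma^{-4m}$, \eqref{lin} gives $\E(f(\W_0+\Db_1,\cb_\ell)-\tilde y_\ell)^2\le C\sigma^2$. Average over $\ell$ and apply Markov's inequality.

(b) Let $\bm S$ map $(\z,\z')$ to $(\z',0)$ on the level-$D$ subspace and vanish on its orthogonal complement. Let $\Db_2$ have rows $A\,v_j\,\phi''(\w_j^T\ob)\,\bm S\w_j$, for a scalar $A$ chosen below. Then
\[
\langle\nabla_{\W}f(\W_0,\cb_\ell),\Db_2\rangle=\frac Ak\sum_j\phi''(\w_j^T\ob)\,\phi'(\w_j^T\cb_\ell)\,\w_j^T\bm S^T\cb_\ell .
\]
This is zero for $\ell\notin\Qc$. For $\ell\in\Qc$ we have $\ob^T\bm S^T\cb_\ell=0$ and $\cb_\ell^T\bm S^T\cb_\ell=(1-\omega^2)s_{\ell D}D^{-5/2}$. By Gaussian integration by parts, the mean of the displayed quantity is
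\[
A\chi(1-\omega^2)s_{\ell D}D^{-5/2},\qquad\chi=\E[\phi''(\w_1^T\ob)\phi''(\w_1^T\cb_\ell)] .
\]
The number $\chi$ is the same for all $\ell\in\Qc$, because $\ob^T\cb_\ell$ is. Moreover, $\chi\ge\E\phi''(G)^2-C\sigma\ge1/C$. Choose $A=D^{5/2}/(2M\chi(1-\omega^2))$, so that the mean is exactly $g_\ell$. The variance is at most $CD^5/k$, and $\E\|\Db_2\|_F^4\le CD^{12}$.

Set $\W^*=\W_0+\Db_1+\Db_2$. We have $1/\sigma_0\le D$, $k\ge D^m$ and $D\ge\sigma^{-4}$. The computation in (a), \eqref{lin} and Markov's inequality therefore give, with probability $0.999$,
\[
\|\W^*-\W_0\|_F\le CD^3,\qquad\frac1K\sum_\ell\big(f(\W^*,\cb_\ell)-\tilde y_\ell-g_\ell\big)^2\le C\sigma^2 .
\]
The predictions $\tilde y_\ell+g_\ell$ have loss $0$ on $\Ac_0$, loss $\Lc^\circ\le2$ on $\Qc$, and loss at most $C\sigma^{1/10}$ on the other blocks. The triangle inequality finishes the proof.
\end{proof}

The last lemma shows that near the initialization the network is almost constant, or almost affine, on each sufficiently small block. Its constants do not deteriorate at constant width. Let $\mu_\ell(\W)$ be the average of the entries of $\phi'(\W\cb_\ell)$.

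\begin{lemma}[The network near initialization]\label{near}
Let $k\ge k_0$. For a large enough $B$, with probability at least $0.999$ the following hold for all $\W$ with $R:=\|\W-\W_0\|_F\le k^{1/10}$ and all $0\le i\le J$:
\begin{align}
|f(\W,\cb_\ell)-f(\W,\x_\ell)|&\le B\omega\sqrt{\log K}\,(1+R)&&\text{for all }\ell,\label{N1}\\
|f(\W,\x_\ell)-f(\W,\ob)|&\le B2^i\sigma_i(1+R)&&\text{for }\ell\in\Ac_i,\label{N2}\\
|f(\W,\x_\ell)-f(\W,\ob)|&\le B\sigma^2(1+R)&&\text{for }\ell\in\Qc,\label{N3}\\
|f(\W,\x_\ell)-f(\W,\ob)-(\eb_i^T\x_\ell)\,\partial_{\eb_i}f(\W,\ob)|&\le B2^i\sigma_i^2(1+R)&&\text{for }\ell\in\Ac_i,\label{N4}\\
|\mu_\ell(\W)-\mu|&\le B\sigma&&\text{for all }\ell.\label{N5}
\end{align}
\end{lemma}

\begin{proof}
For each inequality, take the supremum of the left side over $\ell$ and $\W$, after dividing by $1+R$ in the first four. We show that the expectations are at most $C$ times $\omega\sqrt{\log K}$, $\sigma_i$, $\sigma^2$, $\sigma_i^2$ and $\sigma$, respectively. Markov's inequality and a union bound then prove the lemma, since $\sum_i2^{-i}\le2$.

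\smallskip
\noindent\emph{Increments.} For real numbers $z,z',\delta,\delta'$,
\[
|\phi(z+\delta)-\phi(z)-\phi(z'+\delta')+\phi(z')|\le\Gamma|\delta||z-z'|+\Gamma|\delta-\delta'| .
\]
Summing over neurons and using Cauchy--Schwarz gives, for unit $\x,\x'$,
\begin{equation}\label{incr}
|f(\W,\x)-f(\W,\x')|\le|f_0(\x)-f_0(\x')|+\Gamma R\Big(\|\x-\x'\|+\frac{\|\W_0(\x-\x')\|}{\sqrt k}\Big).
\end{equation}
For a family of pairs $(\x,\x')$, put $\Theta=(\E\sup|\bm g^T(\x-\x')|^2)^{1/2}$. The expected supremum of the term in parentheses is at most $2\Theta$.

The $K$ pairs $(\cb_\ell,\x_\ell)$ are at distance at most $2\omega$. The maximal inequality for subgaussian variables and \eqref{subg} bound both $\Theta$ and $\E\sup|f_0(\x)-f_0(\x')|$ by $C\omega\sqrt{\log K}$. For the at most four distinct pairs $(\x_\ell,\ob)$ with $\ell\in\Ac_i$, both are at most $C\sigma_i$. For the pairs $(\x_\ell,\ob)$ with $\ell\in\Qc$, Cauchy--Schwarz in each level gives $\Theta\le C\sum_{D\in\Dc}D^{-1/2}\le C\sigma^2$. Talagrand's comparison inequality \cite[Section 8.6]{Ver} states that a centered process with increments as in \eqref{subg} satisfies $\E\sup|f_0(\x)-f_0(\ob)|\le C\,\E\sup|\bm g^T(\x-\ob)|$, which is at most $C\Theta$. This handles \eqref{N1}--\eqref{N3}.

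\smallskip
\noindent\emph{Average slope.} We have
\[
|\mu_\ell(\W)-\mu|\le\Big|\frac1k\sum_j\phi'(\w_j^T\ob)-\mu\Big|+\frac{\Gamma\big(R+\|\W_0(\cb_\ell-\ob)\|\big)}{\sqrt k}.
\]
By the bounds on $\Theta$, the expected supremum is at most $C(k^{-2/5}+\sum_i\sigma_i+\sigma^2+\omega\sqrt{\log K})\le C\sigma$. This handles \eqref{N5}.

\smallskip
\noindent\emph{Curvature.} Fix one of the cores $\x$ of $\Ac_i$ and let $\bm y=\x-\ob$. Then $\|\bm y\|\le2\sigma_i$ and $|\ob^T\bm y|\le\sigma_i^2$. The expression inside the absolute value in \eqref{N4} is $\sum_jv_j\Lambda(\w_j+\bm\delta_j)$, where $\bm\delta_j$ are the rows of $\W-\W_0$ and
\[
\Lambda(\w)=(\w^T\bm y)^2\int_0^1(1-s)\,\phi''(\w^T\ob+s\,\w^T\bm y)\,ds+\phi'(\w^T\ob)(\w^T\ob)(\ob^T\bm y).
\]
Let $\bar\w$ be the projection of $\w$ onto the plane spanned by $\ob$ and $\eb_i$. Both $|\Lambda(\w)|$ and $\|\nabla\Lambda(\w)\|$ are at most $C\sigma_i^2(1+\|\bar\w\|^2)$. The sum $\sum_jv_j\Lambda(\w_j)$ is centered, so its $L^2$ norm is at most $C\sigma_i^2$. Replacing $\W_0$ by $\W$ changes it by at most
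\[
\frac{C\sigma_i^2}{\sqrt k}\sum_j\big(1+\|\bar\w_j\|^2+\|\bm\delta_j\|^2\big)\|\bm\delta_j\|
\le C\sigma_i^2\Big[R\Big(\frac1k\sum_j(1+\|\bar\w_j\|^2)^2\Big)^{1/2}+\frac{R^3}{\sqrt k}\Big].
\]
The random factor has bounded expectation and $R^3/\sqrt k\le R$. This handles \eqref{N4}.
\end{proof}

\subsubsection{Proof of Theorem \ref{landscape}}

The event in Lemma \ref{compare}(b) is nonempty, so $\inf\Lc\le\Lc^\circ+C\sigma^{1/10}\le\Lc^\circ+p/512$. For $c\le p/512$ the theorem follows from Lemma \ref{force}. \qed

\subsection{Completing the Proof of Theorem \ref{main}}

The properties of the dataset were established in Section \ref{data} and Lemma \ref{sample}. For parts (i) and (ii), assume \eqref{init} and the events of Lemma \ref{near} and of the relevant part of Lemma \ref{compare}. Together these have probability at least $0.997$. Since $k\ge k_0\ge\sigma^{-4m}$, the width is large enough for Lemma \ref{path}.

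\medskip
\noindent\textbf{Part (i).} Let $T_0=\sigma^{-14/5}$ and $T_0\le t=\eta\tau\le2T_0$. Lemmas \ref{path} and \ref{compare}(a) give
\[
R=\|\W_\tau-\W_0\|_F\le2B\sigma^{-7/5},\qquad
\Lc(\W_\tau)\le C\big(\sigma^2+\sigma^{14/5-5/2}+k^{-1/5}\big)\le C\sigma^{3/10}.
\]
Partition the clusters into seven groups: one for each of the six cores of $\Ac_0$ and $\Ac_1$, and one for $\Qc\cup\Ac_2\cup\dots\cup\Ac_J$. Each group has a single true label and at least $\sigma^{1/10}K/2$ members.

On each of the first six groups the output varies by $o(1)$, by \eqref{N1}. For $i\ge2$ we have $\sigma^{-7/5}\le\sigma_i^{-14/15}$, so the right side of \eqref{N2} is at most $C2^i\sigma_i^{1/15}$. The right side of \eqref{N3} is at most $C\sigma^{3/5}$. By \eqref{small}, the output varies by at most $1/4$ on the seventh group too.

If some cluster had $|f(\W_\tau,\cb_\ell)-\tilde y_\ell|\ge1/2$, its whole group would have error at least $1/4$. Then $\Lc(\W_\tau)\ge\sigma^{1/10}/64$, which is impossible for small $\sigma$.

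\medskip
\noindent\textbf{Part (ii).} Take $D$ as in \eqref{level}, and let $\W$ be a time-$t$ solution.

\smallskip
\noindent\emph{Late times: $t\ge D^7$.} Apply \eqref{P3} with $\W^*$ from Lemma \ref{compare}(b). For a ridge solution it applies directly. For gradient descent, apply it at the first iterate whose time is at least $D^7$. That time is at most $D^7+1$, so the hypotheses of Lemma \ref{path} follow from $k\ge D^m$. Then use \eqref{descent} for all later iterates. In both cases,
\[
\Lc(\W)\le\Lc^\circ+C\big(\sigma^{1/10}+D^{-1}+k^{-1/5}\big)\le\Lc^\circ+p/256 .
\]
By Lemma \ref{force}, at least $pK/16$ tail clusters are misclassified. Since $D^7\le k^{7/m}\le k^a$, this includes all $t\ge k^a$.

\smallskip
From now on let $t<D^7$. Then $\sqrt t\le K^{4/m}\le\sigma_J^{-9/5}$ and $R=\|\W-\W_0\|_F\le B\sqrt t\le k^{1/10}$. The right side of \eqref{N1} is $o(1)$, because $\omega=K^{-5/m}$. Since $\sigma_{i+1}^{-6/5}=\sigma_i^{-9/5}$ for $i\ge1$, one of the following two cases holds.

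\smallskip
\noindent\emph{Early times: $\sqrt t\le\sigma^{-6/5}$.} By \eqref{N1} and \eqref{N2}, every $\ell\in\Ac_0$ has
\[
|f(\W,\cb_\ell)-f(\W,\ob)|\le C\sigma^{5/4-6/5}+o(1)<1/2 .
\]
If $f(\W,\ob)\ge0$, all clusters with label $-1$ are misclassified. Otherwise all clusters with label $1$ are. Either way, $\lfloor K/3\rfloor$ uncorrupted clusters are misclassified.

\smallskip
\noindent\emph{Intermediate times: $\sigma_i^{-6/5}\le\sqrt t\le\sigma_i^{-9/5}$ for some $1\le i\le J$.} For $\ell\in\Ac_i$, put $\xi_\ell=\eb_i^T\x_\ell/\sigma_i\in\{\pm1,\pm\frac1{4M}\}$. By \eqref{N1}, \eqref{N4} and \eqref{small}, there are numbers $\alpha,\beta$ with
\[
|f(\W,\cb_\ell)-\alpha-\beta\xi_\ell|\le C2^i\sigma_i^{1/5}+o(1)\le\frac1{9M}\qquad\text{for all }\ell\in\Ac_i .
\]
Suppose that each of the two outer cores has a cluster that is not misclassified. Then $|\alpha\pm\beta|\le3/4$. Hence $|\beta|\le3/4$, and $|f(\W,\cb_\ell)-\bar y_\ell|\le2$ on $\Ac_i$. By construction, sums over $\Ac_i$ satisfy
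\[
\sum\xi_\ell=0,\qquad\sum\xi_\ell^2=4n_i,\qquad\sum\bar y_\ell\xi_\ell=8n_i,\qquad\sum|\xi_\ell|=(2+8M)n_i\le9Mn_i .
\]
Therefore
\[
\sum_{\ell\in\Ac_i}\big(f(\W,\cb_\ell)-\bar y_\ell\big)\xi_\ell\le(4\beta-8+1)n_i\le-4n_i .
\]
Only the centers in $\Ac_i$ have a component along $\eb_i$. Using \eqref{N5},
\begin{align*}
\langle\nabla\Lc(\W),\vb\eb_i^T\rangle&=\frac{\sigma_i\sqrt{1-\omega^2}}K\sum_{\ell\in\Ac_i}\mu_\ell(\W)\big(f(\W,\cb_\ell)-\bar y_\ell\big)\xi_\ell\\
&\le\frac{\sigma_in_i\sqrt{1-\omega^2}}K\,(-4\mu+18MB\sigma)\le-\frac{2\mu\sigma_in_i}K .
\end{align*}
Since $\|\vb\eb_i^T\|_F=1$ and $n_i/K\ge2^{-i}\sigma^{1/10}\ge2^{-i}\sigma_i^{1/10}$, we get $\|\nabla\Lc(\W)\|_F\ge2\mu\,2^{-i}\sigma_i^{11/10}$. On the other hand, \eqref{P12} gives $\|\nabla\Lc(\W)\|_F\le2B\sigma_i^{6/5}$. Together these force $2^i\sigma_i^{1/10}\ge\mu/B$, which contradicts \eqref{small} for small $\sigma$.

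So all $n_i$ clusters at one of the outer cores are misclassified. They are uncorrupted, and $n_i\ge\sigma^{1/10}K/J\ge cK/\log\log K$.

\medskip
\noindent\textbf{Part (iii).} By Lemma \ref{sample}, Theorem \ref{wide} applies. Every corruption has $|\bar y_\ell-\tilde y_\ell|\le2/M\le1/4$. Hence $|f(\W_\tau,\cb_\ell)-\tilde y_\ell|<1/2$ for all $\ell$ once $\eta\tau\ge K^{1+a}$. \qed

\end{document}
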